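# Sharp sensitivity analysis for mediation with nonlinear unmeasured confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang and Ding (2022) bound the confounding bias of the Baron–Kenny approach using one partial $R^2$ for each arrow leaving the unmeasured confounder. Their confounder enters linearly, and they leave the general problem open. We allow it to act nonlinearly. We measure its arrows into the exposure and mediators by conditional mutual information, and its arrow into the outcome by the mean squared change in the outcome regression.

Our first result concerns a binary exposure, randomized or not, and any number of ordered continuous mediators. Every martingale of propensity scores that is compatible with the data and carries finite information is generated by a pre-exposure confounder, and we find the least possible strength of each arrow. The exact joint identified set of the natural direct and indirect effects, and of the path-specific effects without a recanting witness, is therefore a linear image of an explicit convex set of distributions. Second, for an ignorable binary exposure with overlap, we give an explicit bound on the natural effects. It is attained when the mediator is continuous and the outcome residual has enough spread. Third, for normal data and an exposure with additive independent noise, we find the joint identified set of the partially linear direct and indirect effects explicitly. Under randomization, the largest bias in this model equals the linear bound divided by the exposure–mediator multiple correlation.

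**Keywords:** causal inference; collider bias; mutual information; omitted-variable bias; path-specific effect; robustness value

## 1. Introduction

### 1.1. Mediation analysis and nonlinear confounding

An unmeasured confounder $u$ may affect the exposure $a$, the mediator $m$ and the outcome $y$. A sensitivity analysis is easiest to interpret when each of these arrows has its own parameter. Zhang and Ding (2022) call such parameters *natural*. Building on Cinelli and Hazlett (2020), they use them to derive sharp bounds for the approach of Baron and Kenny (1986). Their key step is an identity for the association between $a$ and $u$ given the collider $m$. They ask for a sharp and interpretable method for general direct and indirect effects, and for an extension to path-specific effects.

Linearity matters here. Let $u=\pm1$ be a fair coin, let $a,\epsilon,\epsilon'$ be standard normal, all four independent, and set
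$$m=r\,ua+(1-r^2)^{1/2}\epsilon,\qquad y=s\,um+(1-s^2)^{1/2}\epsilon'.$$
The direct effect is $0$ and the indirect effect is $rs$. The Baron–Kenny regressions report the reverse, although $u$ is uncorrelated with each of $a$, $m$ and $y$. This failure under varying slopes is well known (Kenny et al., 2003; Glynn, 2012). We ask how large the bias can be when only the strength of each arrow is restricted.

### 1.2. Contributions and related work

We prove three theorems.

1. For a binary exposure and continuous ordered mediators, Theorem 1 replaces a confounder of unknown dimension and form by one scalar score per stage, with no loss. It needs neither randomization nor a model for any regression.
2. For a binary exposure with overlap, Theorem 2 bounds the natural direct effect among the unexposed. Under an ignorable exposure it also bounds both population natural effects. It gives conditions under which the bounds are attained.
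3. For normal data and additive independent exposure noise, Theorem 3 gives the exact joint identified set of the partially linear direct and indirect effects.

The upper bounds follow from the chain rule for mutual information and convexity. The difficulty is attainment. The worst case requires a variable that reveals information about $a$ only once $m$ is known, yet a confounder must be fixed before both. We construct it by a purification argument in the tradition of Dvoretzky et al. (1951) and Sudakov (1979).

The closest nonparametric work assumes an ignorable exposure. Ding and VanderWeele (2016) give sharp risk ratio bounds, with a parameter that conditions on the mediator. Tchetgen Tchetgen and Shpitser (2012) specify a confounding function. Ohnishi and Li (2026) bound such a function in each arm by a variance and a $\chi^2$ measure of mediator–confounder dependence. Their aggregated bound is sharp over a rectangular class of functions, which need not arise from one latent confounder.

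Frauen et al. (2023) allow a confounded exposure but exclude mediator–outcome confounding. Levis and Bonvini (2026) treat measured recanting witnesses. For total effects, Chernozhukov et al. (2022) use the nonparametric partial $R^2$, and Jin et al. (2022) and Jung and Kang (2026) use divergences.

### 1.3. Overview for practitioners

For jointly normal data with additive independent exposure noise, Corollary 2 gives the worst-case effects from the usual two regressions. The robustness value is the smallest common bound on the three parameters at which an effect can be zero. In the example of Section 5, nonlinear confounding halves the robustness value of the indirect effect.

For a randomized binary exposure, Theorem 2 needs the propensity scores with and without the mediator, the residual variance of the outcome, and a search over one multiplier.

### 1.4. Notation and definitions

All random elements take values in standard Borel spaces. We write $I(\cdot\,;\cdot\mid\cdot)$ for conditional mutual information, with natural logarithms, and $H$ for the binary entropy function. We write $\|\cdot\|$ for the Euclidean norm, $\preceq$ for the positive semidefinite order, and $z_+=\max(z,0)$.

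We call $m$ *continuous given* $x$ if its conditional law given $x$ has no atoms, almost surely. For a vector, one continuous coordinate suffices. For $e\in(0,1)$, put $e^{(1)}=e$ and $e^{(0)}=1-e$.

## 2. Unmeasured confounding as a martingale of propensity scores

### 2.1. Causal model

We observe $O=(c,a,m_1,\dots,m_K,y)$, with covariates $c$, a binary exposure $a$, and ordered mediators that may be vectors. Put $x_j=(c,m_1,\dots,m_j)$, $x_0=c$ and $x=x_K$. Assume $E(y^2)<\infty$ and $\sigma^2=E\{\mathrm{var}(y\mid a,x)\}>0$.

A *confounder* is any $u$, jointly distributed with $O$, with $0<P(a=1\mid x,u)<1$. We read the joint law as a nonparametric structural equation model with independent errors, in the order $(c,u),a,m_1,\dots,m_K,y$. Every joint law has such a representation.

For $s\in\{0,1\}^{K+1}$, let $\psi(s)$ be the mean outcome when the equation for $m_j$ receives exposure $s_j$ and the equation for $y$ receives $s_{K+1}$:
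$$\psi(s)=E\int E(y\mid a=s_{K+1},x,u)\prod_{j=1}^K P(dm_j\mid a=s_j,x_{j-1},u).\tag{1}$$
We consider only confounders under which these counterfactual outcomes are integrable. This is automatic for bounded $y$.

When $K=1$, the natural direct effect is $\psi(0,1)-\psi(0,0)$ and the natural indirect effect is $\psi(1,1)-\psi(0,1)$. In general, contrasts of (1) give the path-specific effects without a recanting witness (Avin et al., 2005; Zhou, 2022).

### 2.2. Natural sensitivity parameters

**Definition 1.** Put
$$I_0=I(a;u\mid c),\qquad I_j=I(m_j;u\mid a,x_{j-1})\quad(1\le j\le K),\qquad R_j^2=1-\exp(-2I_j).$$
With $\delta_i=E(y\mid a=i,x,u)-E(y\mid a=i,x)$, put
$$R_y^2=E(\delta_a^2)/\sigma^2,\qquad S_y^2=\max_{i=0,1}E(\delta_i^2)/\sigma^2.$$

The scale $1-\exp(-2I)$ is due to Linfoot (1957). Each $R_j^2$ lies in $[0,1]$, is unchanged by recoding $u$, and vanishes exactly when the corresponding conditional independence holds. We write a bound $R_j^2\le\rho_j<1$ equivalently as
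$$I_j\le\iota_j=-\tfrac12\log(1-\rho_j).$$
When $K=1$, we use the subscripts $a,m$ in place of $0,1$.

The parameter $R_y^2$ is the nonparametric partial $R^2$. The variant $S_y^2$ evaluates the same discrepancy with the exposure set to a fixed level for every unit. It thus also controls the outcome regression in the arm that a unit did not receive, and it can exceed one.

The definitions of $R_a^2,R_m^2,R_y^2$ apply to a continuous exposure as well. For jointly normal variables with scalar $u$, they equal the three squared parameters of Zhang and Ding (2022).

### 2.3. The representation theorem

**Definition 2.** A *score sequence* is a random vector $e=(e_0,\dots,e_K)\in(0,1)^{K+1}$, jointly distributed with $O$, such that
$$P(a=1\mid x_j,\bar e_j)=e_j\quad(0\le j\le K),\qquad \bar e_j=(e_0,\dots,e_j).\tag{2}$$
Its costs are
$$J_0=I(a;e_0\mid c),\qquad J_j=I(m_j;\bar e_{j-1}\mid a,x_{j-1})+I(a;e_j\mid x_j,\bar e_{j-1}).$$
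Define $R_y^2(e)$ and $S_y^2(e)$ as in Definition 1, with $e$ in place of $u$.

By (2), the scores form a martingale. They define the weights
$$W_s=\frac{1(a=s_{K+1})}{e_K^{(s_{K+1})}}\prod_{j=1}^K\frac{e_j^{(s_j)}}{e_{j-1}^{(s_j)}},$$
which are familiar from mediation analysis without unmeasured confounding (Huber, 2014; Zhou, 2022).

**Theorem 1.** Let the exposure be binary.

(i) For every confounder $u$, the propensity scores $e_j=P(a=1\mid x_j,u)$ form a score sequence. Moreover, $\psi(s)=E(yW_s)$ for all $s$, and
$$J_j\le I_j\quad(0\le j\le K),\qquad R_y^2(e)\le R_y^2,\qquad S_y^2(e)\le S_y^2.\tag{3}$$

(ii) Suppose each $m_j$ is continuous given $x_{j-1}$. For every score sequence with all $J_j$ finite, there is a confounder whose propensity scores have the same joint law with $O$, and for which every inequality in (3) is an equality.

Part (ii) is the substantive direction. A score $e_j$ may depend on $m_j$, and (2) constrains it only on average. A confounder must instead give a proper distribution for $m_j$ at every value of $u$, in both arms. Part (ii) shows that these infinitely many constraints cost nothing.

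The formula for $J_j$ is the nonparametric counterpart of Zhang and Ding's collider identity. The arrow into $m_j$ pays for two things: the dependence of $m_j$ on the earlier scores, and the new information about $a$ that appears after conditioning on $m_j$. The whole budget can go to the second.

**Corollary 1.** Suppose each $m_j$ is continuous given $x_{j-1}$. Under $R_j^2\le\rho_j$ for all $j$ and $R_y^2\le\rho_y$, the joint identified set of $\{\psi(s)\}_s$ is exactly
$$\Big\{\{E(yW_s)\}_s:\ e\text{ satisfies (2)},\ J_j\le\iota_j\text{ for all }j,\ R_y^2(e)\le\rho_y,\ \max_sE(|y|W_s)<\infty\Big\}.$$
The feasible laws of $(O,e)$ form a convex set, so the identified set is convex. The same statements hold with $S_y^2$ in place of $R_y^2$.

Thus the sharp bound on any linear combination of effects is the value of a convex program over the conditional law of $K+1$ scalars. An overlap restriction on the scores can be added to both sides of the equivalence. For discrete mediators, Theorem 1(i) shows that the program still gives valid bounds.

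## 3. Explicit bounds for natural effects

Let $K=1$ and $\tilde e=P(a=1\mid x)$. Assume that $\tilde e$ is bounded away from $0$ and $1$. We treat two cases together.

**(A)** The exposure is ignorable, so $\rho_a=0$. The target is the natural direct or indirect effect. Put $\omega=1/P(a=0\mid c)$.

**(B)** The exposure may be confounded. The target is the natural direct effect among the unexposed (compare Vansteelandt and VanderWeele, 2012). Put $\omega=1/P(a=0)$.

The *bias* is the target minus its value computed without $u$. Put $\iota=\iota_a+\iota_m$ and assume $0<\iota<E\{H(\tilde e)\}$. Define
$$F(q)=1-\frac{\tilde e^2}{\tilde e-q(1-q)}.$$
Let $q=q(x)$ maximize $\omega^2F(q)+\lambda H(q)$ over $0<q\le\min(\tilde e,1-\tilde e)$, where the constant $\lambda>0$ is chosen so that $E\{H(\tilde e)-H(q)\}=\iota$. The proof shows that such a $\lambda$ exists. Put
$$\Gamma^2=E\{\omega^2F(q)\}.$$

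The worst case is built as follows. Let $\nu$ be uniform on $(0,1)$ and independent of $x$. Set $e^*=1-q$ if $\nu$ is below a threshold and $e^*=q$ otherwise, choosing the threshold so that $E(e^*\mid x)=\tilde e$. Let $a$ be Bernoulli$(e^*)$ given $(x,\nu)$, and put
$$\delta^*=\frac{\sigma\rho_y^{1/2}\,\omega}{\Gamma}\left\{1-\frac{\tilde e\,e^*}{\tilde e-q(1-q)}\right\}.$$

**Theorem 2.** Consider case (A) or (B), with $R_a^2\le\rho_a$, $R_m^2\le\rho_m$ and $S_y^2\le\rho_y$.

(i) Every confounder satisfies $|\mathrm{bias}|\le\sigma\rho_y^{1/2}\,\Gamma$.

(ii) Both extreme values of the bias are attained under the following conditions:

- the mediator is continuous given $c$;
- $\iota_a\le I(a;\nu\mid c)$, which is automatic in case (A);
- given $a=1$ and $x$, each of $\pm\delta^*$ is smaller in convex order than the residual $y-E(y\mid a=1,x)$.

Given $x$, the variable $\delta^*$ takes at most two values. The last condition therefore says that the larger value, taken with probability $p$, is at most the mean of the upper $p$-tail of the residual. It holds for all small enough $\rho_y$ if the conditional mean absolute residual is bounded away from zero. If $\tilde e\equiv1/2$ and the residual is $N(0,\sigma^2)$, it holds for all $\rho_y\le0.31$. When the second or third condition fails, Corollary 1 still characterizes the sharp bounds on the population effects.

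## 4. The Baron–Kenny approach with a nonlinear confounder

### 4.1. Model

Now let the exposure be continuous. Suppose that, given $c$, the vector $(a,m,y)$ is normal with a constant positive definite covariance matrix. After removing conditional means and rescaling,
$$a\sim N(0,1),\qquad m=ba+\epsilon_m,\qquad y=\tilde\theta a+t^{\mathsf T}m+\epsilon_y,$$
where $a$, $\epsilon_y$ and the coordinates of $\epsilon_m$ are independent standard normal. These variables are independent of $c$, which we absorb into $u$.

The Baron–Kenny direct and indirect effects are $\tilde\theta$ and $t^{\mathsf T}b$. Put $B=\|b\|$. The multiple correlation between $a$ and $m$ is $R_{a\sim m}=B/(1+B^2)^{1/2}$.

**Assumption 1.** The exposure noise $a-E(a\mid u)$ is independent of $u$.

This holds under randomization. It does not restrict how $u$ acts on $m$ or $y$.

Define the partially linear coefficients (Robinson, 1988)
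$$\tau=\frac{E\{\mathrm{cov}(a,y\mid u)\}}{E\{\mathrm{var}(a\mid u)\}},\qquad \theta=\frac{E\{\mathrm{cov}(a,y\mid m,u)\}}{E\{\mathrm{var}(a\mid m,u)\}}.$$
We call $\theta$ the direct effect and $\tau-\theta$ the indirect effect. They are the natural effects of a unit change in exposure when
$$E(y\mid a,m,u)=\theta a+h_1(m,u),\qquad E(y\mid a,u)=\tau a+h_0(u)\tag{4}$$
for some functions $h_0,h_1$. Our bounds on $(\tau,\theta)$ hold without (4), and they are attained within (4).

### 4.2. The joint identified set

Fix $\rho_a,\rho_m,\rho_y\in[0,1)$ and put $f_a=\{\rho_a/(1-\rho_a)\}^{1/2}$. For a scalar $f$ and a vector $r$ of the same dimension as $m$, define
$$G(f,r)=\begin{pmatrix}f^2(1-\|r\|^2)&f(f-r^{\mathsf T}b)\\[4pt] f(f-r^{\mathsf T}b)&\dfrac{(1+B^2)(\rho_m-\|r\|^2)+(f-r^{\mathsf T}b)^2}{1-\rho_m}\end{pmatrix}.$$

**Theorem 3.** Consider the normal model of Section 4.1. A pair $(\tau,\theta)$ arises from some $u$ satisfying Assumption 1 and
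$$R_a^2\le\rho_a,\qquad R_m^2\le\rho_m,\qquad R_y^2\le\rho_y$$
if and only if there are $f\in[0,f_a]$ and $r$ with $\|r\|^2\le\rho_m$ such that
$$dd^{\mathsf T}\preceq\rho_y\,G(f,r),\qquad d=\begin{pmatrix}\tau-\tilde\theta-t^{\mathsf T}(b-fr)\\ \theta-\tilde\theta\end{pmatrix}.\tag{5}$$
Every such pair is attained by a $u$ for which (4) holds and the observed law is exactly the given normal law.

The vector $r$ describes the linear association between the mediator and $E(a\mid u)$, given $a$. The remaining strength $\rho_m-\|r\|^2$ is spent entirely on collider bias.

### 4.3. Worst-case direct and indirect effects

**Corollary 2.** Under the conditions of Theorem 3, the following bounds are sharp.

(i) The direct effect satisfies
$$(\theta-\tilde\theta)^2\le\frac{\rho_y}{1-\rho_m}\Big\{(f_a+\rho_m^{1/2}B)^2+(\rho_m^{1/2}-f_aB)_+^2\Big\}.\tag{6}$$
If $\rho_m^{1/2}\ge f_aB$, this holds without Assumption 1.

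(ii) The largest and smallest indirect effects are the maximum of $\kappa_+$ and the minimum of $\kappa_-$ over $\|r\|^2\le\rho_m$, where
$$\kappa_\pm(r)=t^{\mathsf T}(b-f_ar)\pm\left\{\frac{\rho_y\,Q(f_a,r)}{1-\rho_m}\right\}^{1/2},$$
$$Q(f,r)=(\rho_m-\|r\|^2)(1+f^2)+\rho_m\|b-fr\|^2-\{\|r\|^2B^2-(r^{\mathsf T}b)^2\}.$$
The function $\kappa_+$ is concave and $\kappa_-$ is convex.

(iii) If $\rho_a=0$, the largest absolute bias of either effect is
$$\left\{\frac{\rho_y\rho_m(1+B^2)}{1-\rho_m}\right\}^{1/2}.\tag{7}$$
It is attained by a $u$ with $E(m\mid a,u)=E(m\mid a)$.

### 4.4. Comparison with the linear analysis

In these units, Zhang and Ding's bound for the direct effect is (6) without the second term in braces. For $\rho_y>0$ and under Assumption 1, their bound therefore covers nonlinear confounders exactly when $\rho_m^{1/2}\le f_aB$.

This condition fails in a randomized study with $\rho_m>0$. There, (7) is $1/R_{a\sim m}$ times the linear bound, and this factor can be arbitrarily large. The robustness value for the direct effect then solves
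$$\frac{\rho^2}{1-\rho}=\frac{\tilde\theta^2}{1+B^2}.$$
This is the robustness value that Cinelli and Hazlett (2020) assign to the coefficient of $a$ in the outcome regression, as though $a$ had not been randomized.

Corollary 2(iii) also shows why the mediator parameter had to change. The extremal confounder explains none of the variance of $m$, under any transformation of $u$. Letting $\rho_m\uparrow1$ makes its bias unbounded for any fixed $\rho_y>0$. So bounds on the three proportions of explained variance cannot by themselves bound the bias.

## 5. Illustration

Zhang and Ding (2022) reanalyze the study of Jose (2013) on positive life events, gratitude and happiness. They report $R^2_{m\sim a}=0.09$, $R^2_{y\sim m\mid a}=0.25$ and $R^2_{y\sim a\mid m}=0.05$. These give $b=0.314$, $t=0.577$ and $\tilde\theta=0.240$. For illustration, we treat the data as normal and impose Assumption 1.

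**Table 1.** Robustness values for the point estimates, computed from the rounded $R^2$ values.

| | Linear confounder | Nonlinear confounder |
|---|---|---|
| Direct effect | 0.157 | 0.144 |
| Indirect effect | 0.269 | 0.135 |

The first column is close to their values of $0.15$ and $0.27$ from the raw data. The linear analysis suggests that the indirect effect is much more robust than the direct effect. That advantage disappears when the confounder may act nonlinearly.

## 6. Discussion

Our results concern population quantities, and we have not developed confidence intervals. For population effects of a confounded binary exposure, Corollary 1 gives an exact convex program, but it is infinite-dimensional and we have no closed form. For discrete mediators, the bounds are valid but we do not claim sharpness.

The extremal confounders are measurable and need not be smooth. Smoothness or monotonicity restrictions could narrow the bounds, although the example in Section 1.1 shows that one product interaction is enough to defeat the linear analysis.

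## References

Avin, C., Shpitser, I. and Pearl, J. (2005). Identifiability of path-specific effects. *Proc. IJCAI*, 357–363.

Baron, R. M. and Kenny, D. A. (1986). The moderator–mediator variable distinction in social psychological research. *J. Pers. Soc. Psychol.* 51, 1173–1182.

Chernozhukov, V., Cinelli, C., Newey, W., Sharma, A. and Syrgkanis, V. (2022). Long story short: omitted variable bias in causal machine learning. arXiv:2112.13398.

Cinelli, C. and Hazlett, C. (2020). Making sense of sensitivity: extending omitted variable bias. *J. R. Stat. Soc. B* 82, 39–67.

Cover, T. M. and Thomas, J. A. (2006). *Elements of Information Theory*, 2nd ed. Wiley.

Cramér, H. (1936). Über eine Eigenschaft der normalen Verteilungsfunktion. *Math. Z.* 41, 405–414.

Ding, P. and VanderWeele, T. J. (2016). Sharp sensitivity bounds for mediation under unmeasured mediator-outcome confounding. *Biometrika* 103, 483–490.

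Dvoretzky, A., Wald, A. and Wolfowitz, J. (1951). Elimination of randomization in certain statistical decision procedures and zero-sum two-person games. *Ann. Math. Statist.* 22, 1–21.

Frauen, D., Melnychuk, V. and Feuerriegel, S. (2023). Sharp bounds for generalized causal sensitivity analysis. arXiv:2305.16988.

Glynn, A. N. (2012). The product and difference fallacies for indirect effects. *Am. J. Polit. Sci.* 56, 257–269.

Huber, M. (2014). Identifying causal mechanisms (primarily) based on inverse probability weighting. *J. Appl. Econometrics* 29, 920–943.

Jin, Y., Ren, Z. and Zhou, Z. (2022). Sensitivity analysis under the $f$-sensitivity models: a distributional robustness perspective. arXiv:2203.04373.

Jose, P. E. (2013). *Doing Statistical Mediation and Moderation*. Guilford.

Jung, Y. and Kang, B. (2026). Information-theoretic causal bounds under unmeasured confounding. arXiv:2601.17160.

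Kenny, D. A., Korchmaros, J. D. and Bolger, N. (2003). Lower level mediation in multilevel models. *Psychol. Methods* 8, 115–128.

Levis, A. W. and Bonvini, M. (2026). Sharp mediation analysis with recanting witnesses. arXiv:2612.15458.

Linfoot, E. H. (1957). An informational measure of correlation. *Inform. Control* 1, 85–89.

Ohnishi, Y. and Li, F. (2026). Sensitivity analysis for causal mediation: bridge score, sharp sensitivity bounds, and calibration. arXiv:2605.18724.

Phelps, R. R. (2001). *Lectures on Choquet's Theorem*, 2nd ed. Springer.

Robinson, P. M. (1988). Root-$N$-consistent semiparametric regression. *Econometrica* 56, 931–954.

Sudakov, V. N. (1979). Geometric problems in the theory of infinite-dimensional probability distributions. *Proc. Steklov Inst. Math.* 141.

Tchetgen Tchetgen, E. J. and Shpitser, I. (2012). Semiparametric theory for causal mediation analysis. *Ann. Statist.* 40, 1816–1845.

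Vansteelandt, S. and VanderWeele, T. J. (2012). Natural direct and indirect effects on the exposed. *Biometrics* 68, 1019–1027.

Zhang, M. and Ding, P. (2022). Interpretable sensitivity analysis for the Baron–Kenny approach to mediation with unmeasured confounding. arXiv:2205.08030.

Zhou, X. (2022). Semiparametric estimation for causal mediation analysis with multiple causally ordered mediators. *J. R. Stat. Soc. B* 84, 794–821.

# Supplementary material

Section A proves two lemmas, Section B the theorems, and Section C the corollaries. Besides the chain rule for mutual information, we use three classical facts.

- **Choquet's theorem** (Phelps, 2001). Each point of a metrizable compact convex subset of a locally convex space is the barycenter of a probability measure on its extreme points.
- **Cramér's theorem** (Cramér, 1936). If a sum of two independent variables is normal, each is normal or constant.
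- **The maximum entropy bound** (Cover and Thomas, 2006). If $z$ is a nondegenerate normal vector, then $\exp\{-2I(z;u)\}\le\det E\{\mathrm{cov}(z\mid u)\}/\det\mathrm{cov}(z)$. Equality holds if $z$ given $u$ is normal with constant covariance.

## A. Two purification lemmas

The first lemma is a conditional mixture form of the theorem of Dvoretzky et al. (1951). Part (ii) of the second is a form of the independent complements of Sudakov (1979), with an added condition on means.

**Lemma S1.** Let $x=(c,m)$ with $m$ continuous given $c$. Let $k_i(x)\ge0$ be countably many measurable functions summing to one. For each $i$, let $\phi_i(x)\in\mathbb R^L$ be bounded and measurable, with first coordinate one. Then there are a random element $w$ independent of $x$ and a measurable label $\ell=\ell(x,w)$ such that, for all $i$,
$$P(\ell=i\mid x)=k_i(x),\qquad E\{1(\ell=i)\phi_i\mid c,w\}=E(k_i\phi_i\mid c).$$

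*Proof.* Let $\mathcal K$ be the set of sequences $(k_i')$ of nonnegative elements of $L^2(P_x)$ with $\sum_ik_i'\le1$ and $E(k_i'\phi_i\mid c)=E(k_i\phi_i\mid c)$ for all $i$. This set is convex. It is compact and metrizable in the product of the weak topologies, because it is closed in a countable product of unit balls of a separable Hilbert space. The first coordinates of the $\phi_i$ force $\sum_ik_i'=1$.

Suppose $k'\in\mathcal K$ is not $\{0,1\}$-valued. Then there are $i\ne j$, $\eta>0$ and a set $A$ of positive probability on which $k_i',k_j'\ge\eta$. Embed the range of $m$ in $[0,1]$. By conditional continuity, conditional quantiles split $A$ into sets $A_1,\dots,A_{2L+1}$ of equal conditional probability given $c$.

Choose measurably a unit vector $\beta(c)\in\mathbb R^{2L+1}$ solving the $2L$ homogeneous equations
$$\sum_n\beta_n(c)\,E\{1_{A_n}(\phi_i,\phi_j)\mid c\}=0.$$
The function $g=\eta\sum_n\beta_n(c)1_{A_n}$ is nonzero, vanishes off $A$, and satisfies $|g|\le\eta$. Replacing $(k_i',k_j')$ by $(k_i'\pm g,k_j'\mp g)$ stays in $\mathcal K$, so $k'$ is not extreme. Hence every extreme point consists of the indicators of a partition.

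By Choquet's theorem, $k$ is the barycenter of a probability measure on such partitions. Let $w=(w_i)$ be a draw from it, independent of $x$. A version of $w_i(x)$ that is jointly measurable in $(x,w)$ is given by the upper limit of its conditional expectations on an increasing generating sequence of finite partitions. Let $\ell$ be the index with $w_\ell(x)=1$. The barycenter identity gives the first conclusion, and $w\in\mathcal K$ gives the second. $\square$

**Lemma S2.**

(i) Let $z\in[0,1]$ and let $m$ be continuous given $c$. There are $w$ independent of $(c,m)$ and a measurable $z^*=\zeta(c,m,w)$ such that $(c,m,z^*)$ has the law of $(c,m,z)$ and $E(z^*\mid c,w)=E(z\mid c)$.

(ii) Let $(m,z)$ be nondegenerate normal, with $z$ scalar. There are $w$ independent of $m$ and a measurable $z^*=\zeta(m,w)$ such that $(m,z^*)$ has the law of $(m,z)$, $w$ is independent of $z^*$, and $E(m\mid z^*,w)=E(m\mid z^*)$.

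*Proof.* (i) Write $z=\sum_{n\ge1}2^{-n}\ell_n$ in binary. Under the given law, define the functions $z_n=E(z\mid c,m,\ell_{\le n})$ for $n\ge0$. We generate the digits one at a time.

At stage $n$, condition on $c_n=(c,w_{<n},\ell_{<n})$. The variable $m$ is continuous given $c_n$, because $w_{<n}$ is independent of $(c,m)$ and $\ell_{<n}$ is discrete. Apply Lemma S1 with
$$k_i=P(\ell_n=i\mid c,m,\ell_{<n}),\qquad \phi_i=\big(1,\ z_n(c,m,\ell_{<n},i)\big).$$
This gives $w_n$ independent of $(c_n,m)$, and a digit $\ell_n$ with the correct conditional law. Summing the second conclusion of the lemma over $i$ gives $E(z_n\mid c_n,w_n)=E(z_{n-1}\mid c_n)$. Since $w_n$ is independent of $c_n$,
$$E(z_n\mid c,w_{\le n})=E(z_{n-1}\mid c,w_{<n})=\dots=E(z\mid c).$$

Put $w=(w_n)$ and $z^*=\sum_n2^{-n}\ell_n$. The later $w$'s are independent of everything generated up to stage $n$, so $E(z_n\mid c,w)=E(z\mid c)$. Since $|z_n-z^*|\le2^{-n}$, the claim follows.

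(ii) Let $p$ be the density of $(m,z)$, and let $p_n$ be its infimum over the dyadic cube of side $2^{-n}$ containing the argument. By continuity, $p_n\uparrow p$. The functions $p_0$ and $p_n-p_{n-1}$ are nonnegative and constant on dyadic cubes. So $p$ is a countable mixture of uniform densities on cubes of side at most one.

Let $\ell_0$ label the mixture component, and let $\ell_1,\ell_2,\dots$ be the binary digits of the position of $z$ within its cube. These digits are independent fair coins, independent of $(m,\ell_0)$. Also, $z$ is a function of $\ell=(\ell_0,\ell_1,\dots)$.

First apply Lemma S1 with no conditioning variable, with $k_i=P(\ell_0=i\mid m)$, and with $\phi_i=(1,\,m1\{k_i(m)>0\})$. Here $k_i$ vanishes outside the projection of cube $i$, so $\phi_i$ is bounded. This gives $w_0$ independent of $\ell_0$, with $E(m\mid\ell_0,w_0)=E(m\mid\ell_0)$.

For $n\ge1$, apply the lemma given $c_n=(w_{<n},\ell_{<n})$, with $k_0=k_1=1/2$ and $\phi_0=\phi_1=(1,m-m^\circ)$. Here $m^\circ$ is the $m$-coordinate of the center of cube $\ell_0$. The resulting $\ell_n$ is a fair coin independent of $(c_n,m)$, so the joint law of $m$ and the labels is correct. It is also independent of $(c_n,w_n)$, and
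$$E(m\mid c_n,w_n,\ell_n)=E(m\mid c_n).$$

Each term of $w_0,\ell_0,w_1,\ell_1,\dots$ is independent of its predecessors. Hence $w=(w_n)$ is independent of $\ell$, and so of the value $z^*$ determined by $\ell$. By construction $w$ is also independent of $m$. Martingale convergence gives $E(m\mid\ell,w)=E(m\mid\ell_0)$. Thus $E(m\mid z^*,w)=E\{E(m\mid\ell_0)\mid z^*\}$ does not depend on $w$. $\square$

## B. Proofs of Theorems 1–3

### B.1. Proof of Theorem 1

Write $g_j=(x_j,\bar e_j)$.

(i) The variable $g_j$ is a function of $(x_j,u)$ and contains $P(a=1\mid x_j,u)$. Therefore (2) holds, and $a$ is independent of $u$ given $g_j$. Bayes' rule gives
$$P(dm_j\mid a=i,x_{j-1},u)=\frac{e_j^{(i)}}{e_{j-1}^{(i)}}\,P(dm_j\mid x_{j-1},u).$$
Substituting this in (1), and weighting the outcome by $1(a=s_{K+1})/e_K^{(s_{K+1})}$, gives $\psi(s)=E(yW_s)$.

The conditional independence for $j=0$ gives $I_0=J_0$. For $j\ge1$, the chain rule gives
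$$I_j=I(m_j;\bar e_{j-1}\mid a,x_{j-1})+I(m_j;u\mid a,g_{j-1}).$$
Since $I(a;u\mid g_{j-1})=0$, the last term equals
$$I(a,m_j;u\mid g_{j-1})=I(m_j;u\mid g_{j-1})+I(a;u\mid m_j,g_{j-1}).$$
Since $I(a;u\mid g_j)=0$, we have $I(a;u\mid m_j,g_{j-1})=I(a;e_j\mid m_j,g_{j-1})$. Hence
$$I_j=J_j+I(m_j;u\mid g_{j-1})\ge J_j.\tag{S1}$$

Finally, independence of $a$ and $u$ given $g_K$ shows that the version of $\delta_i$ computed from $e$ equals $E(\delta_i\mid g_K)=E(\delta_i\mid a,g_K)$. Jensen's inequality gives the two outcome inequalities.

(ii) Because $J_j<\infty$, the law of $m_j$ given $(a,g_{j-1})$ is absolutely continuous with respect to its law given $(a,x_{j-1})$. The latter has no atoms, since $a$ is binary. So $m_j$ is continuous given $g_{j-1}$. Also, (2) implies $E(e_j\mid g_{j-1})=e_{j-1}$.

Lemma S2(i) now supplies $w_j$ and $\zeta_j$ that reproduce the law of $e_j$ given $(g_{j-1},m_j)$ and satisfy
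$$\int\zeta_j(g_{j-1},m_j,w_j)\,P(dm_j\mid g_{j-1})=e_{j-1}\quad\text{almost surely}.\tag{S2}$$

Construct a joint law as follows.

1. Draw $(c,e_0),w_1,\dots,w_K$ independently.
2. For $j=1,\dots,K$, draw $m_j$ from $P(\cdot\mid g_{j-1})$ with fresh randomness, and set $e_j=\zeta_j(g_{j-1},m_j,w_j)$.
3. Draw $(a,y)$ from its conditional law given $g_K$ with fresh randomness.

Each $w_j$ is independent of $(g_{j-1},m_j)$. By induction, $(O,e)$ has the required law.

Put $u=(e_0,w_1,\dots,w_K)$, so that $g_j$ is a function of $(x_j,u)$. Step 3 gives $P(a=1\mid x_K,u)=e_K$. Step 2 and (S2) give $E(e_j\mid x_{j-1},u)=e_{j-1}$. Backward induction gives $P(a=1\mid x_j,u)=e_j$ for every $j$. Thus $u$ is a confounder with the required scores.

By Step 2, $I(m_j;u\mid g_{j-1})=0$, so (S1) is an equality. By Step 3, $(a,y)$ is independent of $u$ given $g_K$, so $u$ and $e$ give the same $\delta_0$ and $\delta_1$. $\square$

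### B.2. Proof of Theorem 2

*Existence of $q$ and $\lambda$.* Regard $H(q)$ as a function of $v=q(1-q)$, for $0<q\le1/2$. Its derivative is
$$\frac{\log\{(1-q)/q\}}{1-2q}=\frac{2\,\mathrm{artanh}(1-2q)}{1-2q},$$
which decreases in $q$ and diverges as $q\downarrow0$. So $H$ is strictly concave in $v$. The function $F$ is concave and strictly decreasing in $v$.

The maximizer $q$ is therefore unique, positive and continuous in $\lambda$. It tends to $0$ as $\lambda\downarrow0$ and to $\min(\tilde e,1-\tilde e)$ as $\lambda\uparrow\infty$. Dominated convergence and the intermediate value theorem give the required $\lambda$. Since $\iota>0$, we have $\Gamma>0$.

(i) The tower property gives $E(e_1\delta_1\mid x)=0$. In case (A), $\psi(0,0)$ and $\psi(1,1)$ are identified, so the two natural effects have opposite biases. In both cases, the bias of the direct effect is
$$E\{\omega(1-e_1)\delta_1\}=E(\omega\delta_1).\tag{S3}$$

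Define $q'\in(0,1/2]$ by $q'(1-q')=E\{e_1(1-e_1)\mid x\}$. Then $q'\le\min(\tilde e,1-\tilde e)$. Put $k=\tilde e/E(e_1^2\mid x)$, so that $E\{(1-ke_1)^2\mid x\}=F(q')$. The Cauchy–Schwarz inequality gives
$$|E(\omega\delta_1)|=|E\{\omega(1-ke_1)\delta_1\}|\le\sigma\rho_y^{1/2}\,[E\{\omega^2F(q')\}]^{1/2}.$$

Concavity of $H$ in $v$ and the chain rule give
$$E\{H(\tilde e)-H(q')\}\le E\{H(\tilde e)-H(e_1)\}=I(a;u\mid x)\le I(a,m;u\mid c)\le\iota.$$
Thus $E\{H(q')\}\ge E\{H(q)\}$. By the definition of $q$,
$$\omega^2F(q')+\lambda H(q')\le\omega^2F(q)+\lambda H(q).$$
Taking expectations gives $E\{\omega^2F(q')\}\le\Gamma^2$.

(ii) Take $e_1=e^*$. Using an independent coin, let $\nu'$ equal $\nu$ with probability $\iota_a/I(a;\nu\mid c)$ and a blank symbol otherwise. If $\iota_a=0$, let it always be blank. Put $e_0=P(a=1\mid c,\nu')$. Then (2) holds and $J_0=\iota_a$. Since $\nu'$ is independent of $x$, the chain rule gives
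$$J_0+J_1=I(m;e_0\mid c)+I(a;e_0,e_1\mid x)=0+E\{H(\tilde e)-H(q)\}=\iota.$$
So $J_1=\iota_m$.

Given $a=1$ and $x$, the variable $\delta^*$ has mean zero and at most two values. Couple it comonotonically with the outcome residual, so that its larger value goes with the upper tail. By the convex order condition, a suitable mixture of this coupling and the independent coupling gives
$$E(y\mid a=1,x,e_1)=E(y\mid a=1,x)+\delta^*.$$
The mixing weight is the ratio of the larger value to the tail mean, or zero if $\delta^*=0$. Given $a=0$ and $x$, take $y$ independent of $e_1$. In both arms, take $y$ independent of $e_0$ given $(a,x,e_1)$.

The observed law is unchanged. Since $E(e_1^2\mid x)=\tilde e-q(1-q)$, direct calculation gives
$$E(\delta^{*2})=\sigma^2\rho_y,\qquad E(\omega\delta^*)=\sigma\rho_y^{1/2}\Gamma.$$
The construction for Theorem 1(ii) produces an admissible confounder with $\delta_1=\delta^*$ and $\delta_0=0$. By (S3), it attains the bound. Replacing $\delta^*$ by $-\delta^*$ gives the other extreme. $\square$

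*The sufficient conditions stated after Theorem 2.* Let $T(p)$ be $p$ times the upper $p$-tail mean of the residual. It is concave, vanishes at $0$ and $1$, and has maximum equal to half the mean absolute residual. A centered two-point variable bounded by $M$ has $p$ times its larger value at most $M\min(p,1-p)$.

So $M\le\max T$ suffices, and so does $M\le2T(1/2)$. The first gives the claim for small $\rho_y$, because $|\delta^*|\le\sigma\rho_y^{1/2}\omega/(\Gamma\tilde e)$. If $\tilde e\equiv1/2$, put $z=1-2q$. Then
$$|\delta^*|=\sigma\rho_y^{1/2}\,\frac{|z\mp1|}{(1+z^2)^{1/2}}\le\sigma(2\rho_y)^{1/2}.$$
For normal residuals $2T(1/2)=\sigma(2/\pi)^{1/2}$, so $\rho_y\le1/\pi$ suffices.

### B.3. Proof of Theorem 3

*Necessity.* Put $z_0=E(a\mid u)$ and $z_1=E(a\mid m,u)$. For $i=0,1$, put
$$v_i=E\{(a-z_i)^2\},\qquad \alpha_i=(a-z_i)/v_i.$$
Both $v_i$ are positive, because $I(a,m;u)<\infty$. We have $\tau=E(\alpha_0y)$ and $\theta=E(\alpha_1y)$.

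By Assumption 1 and Cramér's theorem, $a$ given $u$ is $N(z_0,v_0)$. Hence $v_0=1-R_a^2=1/(1+f^2)$ for some $f\in[0,f_a]$. Define $r$ by $E(\alpha_0\epsilon_m)=-fr$, with $r=0$ if $f=0$.

Since $E(\alpha_ia)=1$ and $E(\alpha_1m)=0$, linear projection on $(a,\epsilon_m)$ gives
$$\alpha_0=a-fr^{\mathsf T}\epsilon_m+\xi_0,\qquad \alpha_1=a-b^{\mathsf T}\epsilon_m+\xi_1,\tag{S4}$$
with $\xi_0,\xi_1$ uncorrelated with $(a,\epsilon_m)$. We also have $E(\alpha_0^2)=E(\alpha_0\alpha_1)=1+f^2$ and $E(\alpha_1^2)=1/v_1$. Therefore
$$E(\xi_0^2)=G_{11},\qquad E(\xi_0\xi_1)=G_{12},\qquad E(\xi_1^2)=1/v_1-(1+B^2).\tag{S5}$$

Next we bound $1/v_1$. Put $\gamma=v_0^{1/2}(fb+r)$. If $f>0$, this is the covariance of $m$ with the standardized $z_0$, and if $f=0$ it is zero. In both cases,
$$E\{\mathrm{cov}(m\mid u)\}\preceq \mathrm{cov}(m)-\gamma\gamma^{\mathsf T}.$$
We have $\det\mathrm{cov}(m)=1+B^2$, and the right side has determinant
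$$(1+B^2)(1-\|\gamma\|^2)+(\gamma^{\mathsf T}b)^2=v_0\Delta,\qquad \Delta=(1+B^2)(1-\|r\|^2)+(f-r^{\mathsf T}b)^2.$$
Also, $\mathrm{var}(a\mid m)=1/(1+B^2)$. Apply the maximum entropy bound to $m$, and to $a-E(a\mid m)$ given $(m,u)$:
$$e^{-2I(m;u)}\le\frac{v_0\Delta}{1+B^2},\qquad e^{-2I(a;u\mid m)}\le v_1(1+B^2).\tag{S6}$$

The chain rule states that $I(a;u)+I(m;u\mid a)=I(m;u)+I(a;u\mid m)$. With (S6), it gives
$$1-R_m^2\le v_1\Delta.\tag{S7}$$
Hence $\Delta>0$ and $E(\xi_1^2)\le\Delta/(1-\rho_m)-(1+B^2)=G_{22}$. With (S5), this shows $0\preceq\mathrm{cov}\{(\xi_0,\xi_1)\}\preceq G$. Since
$$\det G=\frac{f^2(\rho_m-\|r\|^2)\Delta}{1-\rho_m},\tag{S8}$$
we obtain $\|r\|^2\le\rho_m$.

Finally, put $\delta=E(\epsilon_y\mid a,m,u)$. It is uncorrelated with $(a,\epsilon_m)$, and $E(\delta^2)=R_y^2\le\rho_y$. By (S4), the vector $d$ in (5) equals $\{E(\xi_0\delta),E(\xi_1\delta)\}^{\mathsf T}$. The Cauchy–Schwarz inequality gives $dd^{\mathsf T}\preceq\rho_yG$.

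*Sufficiency.* Let $(f,r,d)$ satisfy (5). If $f=0$, replace $r$ by $0$. This leaves $d$ unchanged and can only increase $G$. We have $\Delta>0$, and $G\succeq0$ by (S8).

Take $(\xi_0,\xi_1,\epsilon_y)$ centered normal and independent of $(a,\epsilon_m)$, with covariance
$$\begin{pmatrix}G&d\\ d^{\mathsf T}&1\end{pmatrix}.$$
By (5), this matrix is positive semidefinite and $\mathrm{var}\{E(\epsilon_y\mid\xi_0,\xi_1)\}\le\rho_y$. Define $\alpha_0,\alpha_1$ by (S4), and put $v_i=1/E(\alpha_i^2)$ and $z_i=a-v_i\alpha_i$. Then
$$v_0=\frac1{1+f^2},\qquad v_1=\frac{1-\rho_m}{\Delta},\qquad E(\alpha_0y)=\tau,\qquad E(\alpha_1y)=\theta.$$

Computing covariances shows that $\alpha_0$ is independent of $z_0$, and that $\alpha_1$ is independent of $(m,z_0,z_1)$. Put
$$m'=m-E(m\mid z_0),\qquad z'=z_1-z_0=v_0\alpha_0-v_1\alpha_1.$$
Then $z_0$, $\alpha_1$ and $(m',z')$ are mutually independent. The covariance of $m'$ has determinant $v_0\Delta>0$.

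If $(m',z')$ is nondegenerate, apply Lemma S2(ii) to it. Otherwise $z'$ is a linear function of $m'$, and a constant $w$ has the same properties. Adjoin $w$ so that it is conditionally independent of all other variables given $(m',z')$. Put $u=(z_0,w)$. We check each requirement.

*Exposure.* The variables $z_0,w,z',\alpha_1$ are mutually independent. So $a-z_0=z'+v_1\alpha_1$ is independent of $u$. Assumption 1 holds, and $R_a^2=1-v_0\le\rho_a$.

*Mediator.* The variable $w$ is independent of $(m,z_0)$. Also, $z_1=z_0+\zeta(m',w)$ is a function of $(m,u)$, and $\alpha_1$ is independent of $(m,u)$. Hence $m$ given $u$ has the same law as $m$ given $z_0$, and $a$ given $(m,u)$ is $N(z_1,v_1)$. Equality holds in (S6) and (S7), so $R_m^2=\rho_m$. The two coefficients defined by $u$ are $E(\alpha_0y)=\tau$ and $E(\alpha_1y)=\theta$.

*Outcome.* We have
$$E(y\mid a,m,u)=E(y\mid a,m,z_0,z_1)=\tilde\theta a+t^{\mathsf T}m+E(\epsilon_y\mid\xi_0,\xi_1).$$
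Thus $R_y^2\le\rho_y$. This regression is linear in $(a,m,z_0,z_1)$, which gives the first equation of (4).

By Lemma S2(ii), $E(m'\mid z_0,w,z',\alpha_1)=E(m'\mid z')$. So the conditional means of $m$ and $y$ given $(z_0,w,z',\alpha_1)$ are linear in $(z_0,z',\alpha_1)$. This vector is independent of $w$ and determines $a$. Therefore
$$E(m\mid a,u)=E(m\mid a,z_0),\qquad E(y\mid a,u)=E(y\mid a,z_0).\tag{S9}$$
The last regression is linear, which gives the second equation of (4). $\square$

## C. Proofs of Corollaries 1–2

*Proof of Corollary 1.* The equality of the two sets follows from Theorem 1. For convexity, take two feasible score sequences and realize them by confounders, using Theorem 1(ii). Select one of the two by a coin independent of $O$, and include the coin in the confounder.

The scores of the new confounder have the mixture law. Its values of $I_j$, $E(\delta_a^2)$ and $E(\delta_i^2)$ are the corresponding averages. By Theorem 1(i), the mixture law is feasible. Finally, $E(yW_s)$ is linear in the law of $(O,e)$. $\square$

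*Proof of Corollary 2.* For fixed $(f,r)$ and any vector $\beta$, condition (5) lets $\beta^{\mathsf T}d$ range exactly over the interval with endpoints $\pm(\rho_y\beta^{\mathsf T}G\beta)^{1/2}$.

(i) We maximize $G_{22}$. For $\|r\|=\varrho$, the best choice is $f=f_a$ with $r$ opposite to $b$. The numerator of $G_{22}$ is then
$$(1+B^2)\rho_m+f_a^2+2f_aB\varrho-\varrho^2.$$
Over $0\le\varrho\le\rho_m^{1/2}$, it is largest at $\varrho=\min(f_aB,\rho_m^{1/2})$. This gives (6).

If $\rho_m^{1/2}\ge f_aB$, the expression in braces in (6) equals $(1+B^2)(f_a^2+\rho_m)$. Without Assumption 1, we still have $I(a;u\mid m)\le\iota_a+\iota_m$. The second inequality of (S6) then gives
$$E(\xi_1^2)=\frac1{v_1}-(1+B^2)\le\frac{(1+B^2)(f_a^2+\rho_m)}{1-\rho_m}.$$
Since $\theta-\tilde\theta=E(\xi_1\delta)$, the bound (6) follows.

(ii) We have $\tau-\theta=t^{\mathsf T}(b-fr)+d_1-d_2$. Expansion gives
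$$G_{11}-2G_{12}+G_{22}=\frac{Q(f,r)}{1-\rho_m}.$$
If $f<f_a$, replace $(f,r)$ by $(f_a,fr/f_a)$. This keeps $fr$ fixed and does not decrease any of the three terms of $Q$. So we may take $f=f_a$.

The part of $Q$ that is quadratic in $r$ is
$$-\{1+(1-\rho_m)f^2\}\|r\|^2-\{\|r\|^2B^2-(r^{\mathsf T}b)^2\},$$
which is concave. Also, $Q\ge0$ on the ball, because $G\succeq0$ there. Hence $Q^{1/2}$ is concave.

(iii) When $f_a=0$, the total effect $\tau$ is identified, so the two biases are opposite. Formula (6) reduces to (7). The construction in Section B.3 has $z_0=0$, so (S9) gives $E(m\mid a,u)=E(m\mid a)$. $\square$
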